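# POLYNOMIAL-TIME POLYADIC DECOMPOSITION OF TENSOR TRAINS WITH O(log log R) HIDDEN GROUPS OF MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The canonical polyadic decomposition (CPD) of a high-order tensor can be read from its Tensor Train (TT) cores when the modes are suitably ordered. If every loading matrix has linear dependencies, such an ordering may be unknown or may not exist. We show that it is not needed, provided that the modes are redundant enough. Suppose that, for every set of $s\ge2$ terms, there are $C\ln(1+\ln s)$ disjoint groups of modes whose Khatri-Rao products have rank at least $2s/3$ on these terms, where $C$ is a large absolute constant. The groups are unknown and may depend on the set. Then the CPD is recovered, and its uniqueness certified, from an exact TT in any ordering. The algorithm is randomized, and its number of algebraic operations is polynomial in the rank and in the size of the TT. In contrast, finding an ordering that reveals the rank in the same regime cannot be done in polynomial time unless NP has quasi-polynomial algorithms. The main tool is a Plünnecke-type inequality for Khatri-Rao products.

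***Index Terms***— Tensor Train, linear dependencies, mode ordering, Khatri-Rao product, identifiability

## 1. INTRODUCTION

The CPD [1] owes much of its usefulness to its uniqueness properties [2]. For a tensor of high order $Q$, it has to be computed from a compressed representation, such as the TT decomposition (TTD) [3]. Zniyed, Miron, Boyer and Brie [4] showed how to do so when two known loading matrices have full column rank and the others have linear dependencies. They pointed out that weakening this assumption requires a careful choice of the mode ordering, and left that question open.

The usual substitute for a full-rank loading matrix is a group of modes with a full-rank Khatri-Rao product [5, 6]. Three known groups of this kind reduce the CPD to an eigenvalue problem [7], but there are $3^Q$ groupings to try. The reshaped criterion of Lovitz and Petrov [8] gives uniqueness even when each subset of terms needs its own grouping. Sivan [9] recently obtained an algorithm under the ungrouped Lovitz-Petrov condition, polynomial in the number of tensor entries. That condition forces $2R$ to be at most the sum of the mode sizes, so larger ranks $R$ again need a known grouping. Randomly perturbed loading matrices can be grouped arbitrarily [10], but perturbation destroys the dependencies of interest. For arbitrary loading matrices, the algorithm of [11] has a cost exponential in a power of $R$.

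In this work, we recover the CPD without looking for the groups. We prove three results.

- A random fixed fraction of the modes has, on average, almost the same Khatri-Rao rank as $O(\log\log R)$ disjoint hidden groups guarantee (Theorem 1). This order of growth is optimal.
- Under the condition of the abstract, the CPD is computed in polynomial time from a TT in any ordering (Theorem 3). It suffices, for example, that some unknown grouping satisfies Kruskal's inequality with a margin of order $\log\log R$.
- In this regime, a rank-revealing ordering need not exist. When it does, finding it is intractable under a standard complexity assumption (Theorem 4).

To our knowledge, Theorem 3 is the first polynomial-time guarantee for unknown groupings that makes no genericity assumption. It concerns exact data, its constant is very large, and it does not cover the case of only three hidden groups.

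All tensors are complex, of size $N_1\times\cdots\times N_Q$, with $Q\ge3$ and $N=\max_qN_q$. A *term* is a nonzero rank-one tensor, and a *group* is a set of modes. For a term $\boldsymbol t$ and a group $A$, the tensor product of the loading vectors of $\boldsymbol t$ over $A$ is denoted by $\boldsymbol t_A$. It is defined up to scaling, and $\boldsymbol t_\emptyset=1$. A *random group of density* $p$ contains each mode independently with probability $p$. We write $x^+=\max(x,0)$.

## 2. MODE ORDERINGS AND KHATRI-RAO RANKS

### 2.1. Tensor trains and revealing orderings

Consider

$$\boldsymbol{\mathcal X}=\sum_{\boldsymbol t\in Z}\boldsymbol t,\qquad |Z|=R\ge2. \tag{1}$$

For a list $S$ of terms, possibly with repetitions, set

$$r_A(S)=\dim\operatorname{span}\{\boldsymbol t_A:\boldsymbol t\in S\},\qquad \nu_A(S)=|S|-r_A(S).$$

These are the rank and the nullity of the Khatri-Rao product over $A$. The function $\nu_A$ is supermodular, monotone, and superadditive over disjoint lists. Appending one term increases it by at most one.

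Let $\operatorname{dep}_A(S)$ be the list of terms that occur in some linear relation among the $\boldsymbol t_A$. Contracting modes with generic vectors turns a relation on a group into a relation with the same support on any subgroup. Hence $r_A$ increases and $\operatorname{dep}_A$ shrinks as $A$ grows. For disjoint $A$ and $A'$,

$$\nu_{A\cup A'}(S)\le|\operatorname{dep}_{A\cup A'}(S)|\le\nu_A(S)+\nu_{A'}(S). \tag{2}$$

Indeed, a generic relation has support $S'=\operatorname{dep}_{A\cup A'}(S)$, and Sylvester's inequality gives $r_A(S')+r_{A'}(S')\le|S'|$.

The minimal TT-ranks in a given ordering are the ranks of the unfoldings whose rows are indexed by a prefix of that ordering [3].

**Definition 1.** *A group $A$ is full if $r_A(Z)=R$. An ordering is revealing if one of its minimal TT-ranks equals $R$.*

An ordering is thus revealing exactly when some prefix and its complement are both full. The rank-$R$ core structure of [4, Theorem 1] requires such an ordering.

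### 2.2. Random groups of modes

Random sampling is well understood for submodular rank functions [12]. However, $r_A(Z)$ is not submodular in $A$, since it can grow like $2^{|A|}$. We use instead an analogue of Plünnecke's density inequality [13]. Its first step is Petridis's argument [14], which was adapted to vector spaces by Lecouvey [15].

For subspaces $V,B\subseteq\mathbb C^S$, let $VB$ be the span of the entrywise products of their elements. Let $r_V(S')$ be the dimension of the restriction of $V$ to $S'\subseteq S$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 1.** *Suppose that $\mathbf 1\in B$ and that $r_V(S')\ge\rho|S'|$ for all $S'\subseteq S$. For every $\kappa\ge1$ and every integer $h\ge1$, there is $S'\subseteq S$ such that*

$$\dim VB\ge\kappa\rho\,|S\setminus S'|+\max\{\rho|S'|,\ \kappa^{1-h}r_{B^h}(S')\}. \tag{3}$$

*Proof.* Choose $V'\subseteq V$ minimizing $\dim V'B-\kappa\dim V'$. We claim that

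$$\dim V'BW\le\kappa\dim V'W\quad\text{whenever }\mathbf 1\in W.$$

Such a space $W$ is spanned by vectors $w_1,w_2,\ldots$ with no zero entry. Put $U_j=\sum_{i\le j}w_iV'$ and $V'_j=\{v\in V':w_jv\in U_{j-1}\}$. Since $w_jV'_jB\subseteq U_{j-1}B$, minimality gives

$$\begin{aligned}\dim U_jB-\dim U_{j-1}B&\le\dim V'B-\dim V'_jB\\&\le\kappa(\dim V'-\dim V'_j)=\kappa(\dim U_j-\dim U_{j-1}).\end{aligned}$$

Summing proves the claim. In particular, $\dim V'B^h\le\kappa^{h-1}\dim V'B$.

Let $S'$ be the support of $V'$, and let $c=\dim V-\dim V'$. Then $c\ge r_V(S\setminus S')\ge\rho|S\setminus S'|$, and minimality gives $\dim VB\ge\dim V'B+\kappa c$. Some vector of $V'$ has support $S'$, so $\dim V'B^h\ge r_{B^h}(S')$. This proves the second bound in (3). The first follows from $\dim V'B+\kappa c\ge\dim V+(\kappa-1)c$ and $\dim V\ge\rho|S|$. □

**Theorem 1** (Rank of a random group)**.** *Let $Z$ be any list of $n\ge2$ terms. Let $G_1,\ldots,G_m$ be disjoint groups with $r_{G_k}(Z)\ge\sigma n$. Let $A$ be a random group of density $1/h$, where $h\ge2$ is an integer. Then*

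$$\mathbb E\,r_A(Z)\ge n\left(\sigma-4h\Big(\frac{\ln(1+\ln n)}{m}\Big)^{1/3}\right). \tag{4}$$

*If $\sigma=1$, then also*

$$\Pr[r_A(Z)<n]\le2n^2(\ln n)\,e^{-m/h^2}. \tag{5}$$

*Proof.* Rescale the loading vectors so that the row space $L_q\subseteq\mathbb C^Z$ of each loading matrix contains $\mathbf 1$. This changes no rank. With $L_A=\prod_{q\in A}L_q$ and $L_\emptyset=\mathbb C\mathbf 1$, we have $r_A=r_{L_A}$. For a subspace $V$ and $x\ge0$, define

$$\Delta_V(x)=\max_S\big(|S|-e^xr_V(S)\big).$$

This is nonnegative and nonincreasing in $V$. If $\mathbf 1\in V$, it vanishes for $x\ge\ln n$.

*Step 1: sums of subspaces.* Let $O_S$ be the space of vectors vanishing on $S$, so that $r_V(S)=\dim(V+O_S)-\dim O_S$. The dimension formula for $V+O_S$ and $W+O_T$ gives

$$r_{V+W}(S\cap T)+r_{V\cap W}(S\cup T)\le r_V(S)+r_W(T).$$

Hence $\Delta_{V+W}+\Delta_{V\cap W}\ge\Delta_V+\Delta_W$. By induction, if every $W_i$ contains $V$, then

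$$\Delta_V-\Delta_{\sum_iW_i}\le\sum_i(\Delta_V-\Delta_{W_i}).$$

Fix $V\ni\mathbf 1$ and $G=G_k$. Colour the modes uniformly at random with classes $A_1,\ldots,A_h$, and let $A=A_1$. The space $B=\sum_iL_{A_i\cap G}$ contains $\mathbf 1$ and satisfies $B^h\supseteq L_G$. By symmetry between the colours,

$$\mathbb E(\Delta_V-\Delta_{VL_{A\cap G}})\ge\tfrac1h\,\mathbb E(\Delta_V-\Delta_{VB}). \tag{6}$$

*Step 2: layers of uniform density.* We use the principal partition of a matroid (see [16]). Given $Z_{<j}=Z_1\cup\cdots\cup Z_{j-1}$, choose a nonempty $Z_j\subseteq Z\setminus Z_{<j}$ minimizing

$$\rho_j=\frac{r_V(Z_{<j}\cup Z_j)-r_V(Z_{<j})}{|Z_j|}.$$

Continue until $Z$ is exhausted. Then $1/n\le\rho_1\le\rho_2\le\cdots\le1$. Put $n_j=|Z_j|$, and let $V_j$ be the restriction of $V\cap O_{Z_{<j}}$ to $Z_j$. We have $r_{V_j}(S)\ge\rho_j|S|$ for $S\subseteq Z_j$, with equality for $S=Z_j$. Thus $\Delta_{V_j}(x)=n_j(1-e^x\rho_j)^+$.

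Testing the sets $Z_{<j}$ gives $\Delta_V\ge\sum_j\Delta_{V_j}$. Block triangularity gives $r_{VB}(S)\ge\sum_jr_{V_jB}(S\cap Z_j)$, hence $\Delta_{VB}\le\sum_j\Delta_{V_jB}$. Therefore

$$\Delta_V-\Delta_{VB}\ge\sum_j(\Delta_{V_j}-\Delta_{V_jB}), \tag{7}$$

and every summand is nonnegative.

*Step 3: gain in one layer.* Write $\rho=\rho_j=e^{-u}$, $\nu=\nu_G(Z_j)$ and $a=a_j=1-\nu/n_j-\rho$. Let $0\le s\le u$ and $\kappa=e^s$. Suppose that $S\subseteq Z_j$ has $r:=r_{V_jB}(S)<\kappa\rho|S|$. Lemma 1, applied on $S$, gives a set $S'$ with

$$|S|-\frac r{\kappa\rho}\le(1-\kappa^{-1})|S'|,\qquad |S'|\le\nu+\kappa^{h-1}r\le\nu+\kappa^h\rho n_j.$$

It follows that

$$(\Delta_{V_j}-\Delta_{V_jB})(u-s)\ge n_j(1-e^{-s})\big(a-\rho(e^{hs}-1)\big). \tag{8}$$

Assume $a>0$, and put $s_0=a(1+u)/(4h)$. Since $a\le\min(1,u)$, we have $s_0\le u$. For $s\le s_0$,

$$\rho(e^{hs}-1)\le a\,\frac{1+u}4\,e^{(1-3u)/4}\le\frac a3,\qquad 1-e^{-s}\ge\frac s{1+u}.$$

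Define $\Phi(V)=\int_0^\infty\Delta_V(x)\,dx/(1+x)$. Integrating (8) over $[0,s_0]$ yields

$$\Phi(V_j)-\Phi(V_jB)\ge\frac{n_ja\,s_0^2}{3(1+u)^2}=\frac{n_ja^3}{48h^2}.$$

*Step 4: summation.* Superadditivity of $\nu_G$ gives $\sum_jn_ja_j\ge\sigma n-\dim V$. By (6), (7) and convexity,

$$\mathbb E\big(\Phi(V)-\Phi(VL_{A\cap G})\big)\ge\frac n{48h^3}\big((\sigma-\dim V/n)^+\big)^3.$$

Apply this for $k=1,\ldots,m$ with $V=L_{A\cap(G_1\cup\cdots\cup G_{k-1})}$. This space is independent of the colours in $G_k$, and its dimension is at most $r_A(Z)$. The total decrease is at most $\Phi(\mathbb C\mathbf 1)\le n\ln(1+\ln n)$. Hence

$$m\,\mathbb E\big((\sigma-r_A(Z)/n)^+\big)^3\le48h^3\ln(1+\ln n),$$

and Jensen's inequality gives (4).

*Step 5: full groups.* If $\sigma=1$, Lemma 1 with $\kappa=\rho_j^{-1/h}$ gives $r_{V_jB}(S)\ge\rho_j^{1-1/h}|S|$ for all $S\subseteq Z_j$. Set $\Phi_0(V)=\int_0^\infty\Delta_V(x)\,dx$. The function

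$$\varphi(u)=\int_0^\infty(1-e^{x-u})^+dx=u-1+e^{-u}$$

is convex and vanishes at $0$. So Step 2 gives $\Phi_0(VB)\le(1-1/h)\Phi_0(V)$. By (6),

$$\mathbb E\,\Phi_0(L_A)\le(1-h^{-2})^m\,n\ln n.$$

If $\dim L_A<n$, then $\Phi_0(L_A)\ge n\varphi(-\ln(1-1/n))\ge1/(2n)$. Markov's inequality proves (5). □

By (5) with $h=3$, if $m\ge9\ln(12R^2\ln R)$ disjoint full groups exist, a random tripartition consists of full groups with probability at least $1/2$. With only $O(\log\log R)$ groups, a random ordering can fail with overwhelming probability (Section 4.2). The next section deals with this regime.

## 3. UNIQUENESS AND RECOVERY WITHOUT AN ORDERING

We use two results of Lovitz and Petrov [8, Theorems 4 and 11].

- **Splitting.** Let $J_1,\ldots,J_k$ partition a group $A$. If the vectors $\boldsymbol t_A$, $\boldsymbol t\in S$, form a connected matroid, then $r_A(S)\ge1+\sum_i(r_{J_i}(S)-1)$.
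- **Uniqueness.** Suppose that every $S\subseteq Z$ with $|S|\ge2$ admits a partition $J_1,\ldots,J_k$ of the modes with
$$\sum_i(r_{J_i}(S)-1)\ge2|S|-1. \tag{9}$$
Then $\boldsymbol{\mathcal X}$ has rank $R$, and (1) is its unique CPD.

Fix the constants $g=4000$, $\varepsilon=g^{-3}$, $h=180g$ and $C=(96h)^3$.

**Definition 2.** *Decomposition (1) satisfies condition (H) if, for every $S\subseteq Z$ with $|S|\ge2$, there are at least $C\ln(1+\ln|S|)$ pairwise disjoint groups $G$ with $r_G(S)\ge2|S|/3$.*

**Lemma 2.** *Under (H), a random group $A$ of density $1/g$ satisfies $\mathbb E\,\nu_A(S)\le\varepsilon|S|/2$ for all $S\subseteq Z$.*

*Proof.* By (4), the expected nullity at density $1/h$ is at most $(1/3+1/24)|S|=3|S|/8$. Apply (2) to two classes of a random $h$-colouring. At density $2/h$, we obtain $\mathbb E|\operatorname{dep}_A(S)|\le3|S|/4$ for all $S\subseteq Z$.

Take independent groups $A_1,\ldots,A_{90}$ of this density, and put $S_0=S$ and $S_i=\operatorname{dep}_{A_i}(S_{i-1})$. Every relation on $\bigcup_iA_i$ is supported in $S_{90}$, and $\mathbb E|S_{90}|\le(3/4)^{90}|S|\le\varepsilon|S|/2$. The union has density at most $1/g$, so monotonicity completes the proof. □

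As in [9], we count exact arithmetic operations, and we allow univariate root finding and continuous random samples. An *evaluation* of a tensor is its contraction with one vector in each mode. Evaluations of a TT have polynomial cost.

For a group $A$, let $\boldsymbol\Omega_A$ be a linear map whose $k$ rows are independent tensor products of Gaussian vectors over $A$. Product functionals span the dual space, so $\boldsymbol\Omega_A$ is almost surely injective on any fixed subspace of dimension at most $k$. Such maps compute $r_A(S)$ for an explicit list $S$. Applied on both sides of an unfolding of rank less than $k$, they also test whether a given $\boldsymbol t_A$ lies in its column space, using $k^2$ evaluations.

We first extract the terms that one tripartition isolates. The argument is a standard use of the centroid of a three-way tensor (see [17]).

**Theorem 2** (Partial recovery)**.** *Let $\boldsymbol{\mathcal E}$ be the sum of a list $Y$ of at most $k$ terms, and let $J_1,J_2,J_3$ partition the modes. With $\operatorname{poly}(Q,N,k)$ operations and evaluations of $\boldsymbol{\mathcal E}$, one can compute a set of at most $|Y|$ terms that almost surely contains every term of $Y$ outside $\bigcup_i\operatorname{dep}_{J_i}(Y)$.*

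*Proof.* Apply $\boldsymbol\Omega_{J_1},\boldsymbol\Omega_{J_2},\boldsymbol\Omega_{J_3}$ to $\boldsymbol{\mathcal E}$, and restrict the resulting three-way tensor $\boldsymbol{\mathcal G}$ to its three mode spans. Compute the linear space of triples of endomorphisms such that

$$\boldsymbol{\mathcal G}\bullet_1\alpha=\boldsymbol{\mathcal G}\bullet_2\beta=\boldsymbol{\mathcal G}\bullet_3\gamma,$$

where $\bullet_i$ is the $i$-mode product. Any two such triples commute componentwise, because their actions can be moved to different modes.

Let $\boldsymbol y\in Y$ lie outside $\bigcup_i\operatorname{dep}_{J_i}(Y)$. Its image is a direct summand of $\boldsymbol{\mathcal G}$ in all three modes. The associated rank-one projectors therefore form such a triple. Every triple commutes with these projectors and acts on their ranges by one common scalar. Adding a multiple of the projectors shifts this eigenvalue and no other. So, for a random triple, it is almost surely a simple eigenvalue of both $\alpha$ and $\beta$.

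The corresponding left eigenvector of $\alpha$, extended to $\mathbb C^k$ and composed with $\boldsymbol\Omega_{J_1}$, is a combination of $k$ product functionals. It annihilates $\boldsymbol{\mathcal E}-\boldsymbol y$ but not $\boldsymbol y$. We can thus evaluate a nonzero multiple of $\boldsymbol y_{J_2\cup J_3}$. Contracting all its modes but one with random vectors gives each loading vector up to scale. The left eigenvector of $\beta$ gives the loading vectors in $J_1$ in the same way. Matching one nonzero evaluation then fixes the scale of $\boldsymbol y$.

Run this procedure for every simple eigenvalue of $\alpha$, and discard the cases where a step is undefined. There are at most $|Y|$ eigenvalues. □

The other outputs of Theorem 2 may be false terms, and subtracting them can destroy (H). The next algorithm therefore also withdraws terms that it accepted earlier, in the spirit of iterative sparse recovery [18].

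**Theorem 3** (Full recovery)**.** *There is a randomized algorithm that receives $R$ and a TT of $\boldsymbol{\mathcal X}$ with ranks at most $D$, in any ordering, and uses $\operatorname{poly}(Q,N,R,D)$ operations. It has the following properties.*

1. *If (1) satisfies (H), it returns the terms of (1) with probability at least $1-e^{-R}$.*
2. *On any input, almost surely, it either reports failure or returns the unique CPD of $\boldsymbol{\mathcal X}$.*

*Proof.* Draw $\lceil4R/\varepsilon^2\rceil$ independent uniform colourings $(A_1,\ldots,A_g)$ of the modes. Add all their cyclic shifts of colours. All averages below are over this fixed sample. Let $\bar\nu(S)$ be the average of $\nu_{A_i}(S)$, which does not depend on $i$.

*The algorithm.* Maintain a list $\mathcal L$, initially empty, and the residual $\boldsymbol{\mathcal E}=\boldsymbol{\mathcal X}-\sum_{\boldsymbol t\in\mathcal L}\boldsymbol t$. Call $\boldsymbol t$ *visible* for a colouring if $\boldsymbol t_{A_1}$ lies in the column space of the unfolding of $\boldsymbol{\mathcal E}$ with row modes $A_1$. Perform $\lfloor\log_4R\rfloor+1$ rounds of three steps, updating the residual after each step.

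1. **Withdraw.** Remove from $\mathcal L$ all terms that are visible for at least half of the colourings.
2. **Extract.** For each colouring, apply Theorem 2 with $J_1=A_1\cup A_2$, $J_2=A_3\cup A_4$ and $k=2R$. Append every term returned for more than half of the colourings.
3. **Prune.** Remove a sublist $P$ that maximizes $\bar\nu(P)-|P|/g$.

Report failure if $|\mathcal L|$ ever exceeds $2R$. At the end, return $\mathcal L$ if a random evaluation of the residual vanishes, and report failure otherwise. Pruning is a submodular minimization, so it takes polynomial time [19]. The other steps have polynomial cost by the preceding discussion.

*Certification.* For $S$ disjoint from $P$, we have $\bar\nu(S)\le\bar\nu(P\cup S)-\bar\nu(P)$. The choice of $P$ therefore ensures that, after every round,

$$\bar\nu(S)\le|S|/g\quad\text{for all }S\subseteq\mathcal L. \tag{10}$$

So each $S\subseteq\mathcal L$ has a colouring with $\sum_i\nu_{A_i}(S)\le|S|$. For this colouring, $\sum_i(r_{A_i}(S)-1)\ge(g-1)|S|-g$, which implies (9) when $|S|\ge2$. This proves the second property.

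*Setting for the first property.* Assume (H). By Lemma 2, Hoeffding's inequality and a union bound over $2^R$ sets, with probability at least $1-e^{-R}$,

$$\bar\nu(S)\le\varepsilon|S|\quad\text{for all }S\subseteq Z. \tag{11}$$

Assume (11) from now on. At the start of a round, let $M=Z\setminus\mathcal L$ be the missing terms and $F=\mathcal L\setminus Z$ the false terms, both as multiset differences. Put $\mu=|M|$ and $f=|F|$. The residual is the sum of $Y=M\cup(-F)$, and no term of $M$ equals a term of $F$. Primes will denote values after the first and second steps.

*Withdrawal removes few true terms.* Let $T\subseteq Z$ be the set of true terms removed. The column space has dimension at most $\mu+f$. Hence, for each colouring, at most $\mu+f+\nu_{A_1}(T)$ terms of $T$ are visible. Averaging gives $|T|/2\le\mu+f+\varepsilon|T|$, so

$$\mu'\le4(\mu+f). \tag{12}$$

*Withdrawal removes most false terms.* Fix a colouring. Split $Y$ into the connected components of the matroid of the vectors $\boldsymbol y_{A_1^c}$. The spans of the components are independent. So the column space of $\boldsymbol{\mathcal E}$ contains the column space of the sum of each component. In particular, a term that forms a singleton component is visible.

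For a component $\Sigma$ of size $s\ge2$, set

$$b(\Sigma)=\sum_{i=2}^4\big(\nu_{A_i}(\Sigma\cap M)+\nu_{A_i}(\Sigma\cap(-F))\big).$$

Its rank is at most $s-1$, so the splitting theorem gives $\sum_{i=2}^4r_{A_i}(\Sigma)\le s+1$. One of its two parts has at least $\lceil s/2\rceil$ terms. Hence

$$b(\Sigma)\ge3\lceil s/2\rceil-s-1\ge s/4\qquad\text{for }s\ge3.$$

The bound $b(\Sigma)\ge s/4$ also holds for a pair lying inside $M$ or inside $-F$. By superadditivity, (10) and (11), all these components contain on average at most $12(\varepsilon\mu+f/g)$ terms.

The remaining components are pairs $\{\boldsymbol z,-\boldsymbol t\}$ with $\boldsymbol z\in M$ and $\boldsymbol t\in F$, proportional on $A_1^c$. If they are also proportional on $A_1$, then $\boldsymbol z-\boldsymbol t$ is a nonzero multiple of $\boldsymbol t$, and $\boldsymbol t$ is visible. Otherwise, call the pair *exceptional for colour 1*. Define exceptional pairs for the other colours likewise. For each colour, they form a matching.

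Suppose that $\boldsymbol t$ has exceptional partners $\boldsymbol z$ and $\boldsymbol z'$ for two different colours. Then $\boldsymbol z\ne\boldsymbol z'$, and these two terms are proportional on every other colour class. At most $2\sum_i\nu_{A_i}(M)$ terms of $M$ are proportional to another one on some class, and each lies in at most $g$ exceptional pairs. The number of exceptional pairs over all colours is therefore at most $f+2g\sum_i\nu_{A_i}(M)$. By cyclic symmetry, the average number for colour 1 is at most $f/g+2g\varepsilon\mu$.

On average, then, at most $13f/g+3g\varepsilon\mu$ false terms are invisible. A surviving term is invisible for more than half of the colourings, so

$$f'\le26f/g+6g\varepsilon\mu. \tag{13}$$

*Extraction.* Let $Y'=M'\cup(-F')$, and let $b$ be the number of its terms in $\bigcup_i\operatorname{dep}_{J_i}(Y')$. By (2),

$$b\le\sum_{i=1}^6\nu_{A_i}(Y')\le\sum_{i=1}^6\big(\nu_{A_i}(M')+f'\big).$$

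So the average of $b$ is at most $6(\varepsilon\mu'+f')$. By Theorem 2, one colouring misses at most $b$ terms of $M'$ and returns at most $b+f'$ terms outside $M'$. Majority voting at most doubles these averages. Using (12) and (13), we get

$$\max(\mu'',f'')\le12\varepsilon\mu'+15f'\le\theta,\qquad\theta:=f/8+100g\varepsilon\mu.$$

*Pruning.* Comparing $P$ with the empty list gives $|P|/g\le\bar\nu(P)\le\varepsilon|P|+f''$. Hence $|P|\le2g\theta$. The round thus ends with at most $\theta$ false terms and at most $3g\theta$ missing terms.

*Convergence.* Set $\Psi=f+\mu/(3g)$. After the round, its value is at most

$$2\theta=f/4+200\mu/g^2\le\Psi/4.$$

Initially $\Psi=R/(3g)$. In particular, there are never more than $R$ false terms, so the bounds $2R$ used by the algorithm are valid. After the last round, $\Psi<1/(3g)$. This forces $f=\mu=0$, that is, $\mathcal L=Z$. □

## 4. DISCUSSION

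### 4.1. Comparison with Kruskal-type conditions

Six disjoint groups of rank at least $2|S|/3$ already imply (9). Uniqueness under (H) is therefore a consequence of [8]. What Theorem 3 adds is that a factor $O(\log\log|S|)$ in the number of groups makes the CPD computable without knowing them.

Condition (H) holds whenever there are $m=\lceil C\ln(1+\ln R)\rceil$ disjoint full groups. This is the case if some partition of the modes has Khatri-Rao products of Kruskal ranks $k_i$ with

$$\sum_i(k_i-1)\ge2m(R-1).$$

Indeed, merging two groups gives Kruskal rank at least $\min(R,k_i+k_j-1)$ [5], so greedy merging produces $m$ full groups. In comparison, the Kruskal-Sidiropoulos-Bro condition reads $\sum_i(k_i-1)\ge2R-1$.

No individual loading matrix needs a large rank. For example, index $R=2^\ell$ terms by binary words, and let $m$ modes of size 2 record each of the $\ell$ letters by a basis vector. Then (H) holds with $Q=O(\log R\log\log R)$, far outside the range of ungrouped criteria.

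The same example, for arbitrary $m$ and any fixed density $1/h$, has $m$ full groups and

$$\mathbb E\,r_A(Z)=R\big(1-\tfrac12(1-1/h)^m\big)^\ell.$$

This is at least $R/2$ only if $m=\Omega(\log\log R)$. So the growth rate in (4) cannot be improved.

### 4.2. Cost of finding an ordering

Take a hypergraph with edge set $E$, and an integer $m$. Use one binary mode per vertex, together with $m$ copies of a block of $\lceil\log_2|E|\rceil$ binary label modes. Each edge gives two terms, so $R=2|E|$. Both terms spell the label of the edge in every block. In the vertex modes, one spells the zero word and the other spells the indicator of the edge.

A full group must meet every edge. Conversely, a group that meets every edge and contains a label block is full. For $m\ge2$, a revealing ordering therefore exists exactly when the hypergraph is 2-colourable. With $m$ as in Section 4.1, this gives two examples.

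- Take disjoint edges of size $m$. Then (H) holds. An ordering cannot be revealing if one edge entirely precedes another. Sorting independent uniform labels in $[0,1]$ and cutting at $1/2$ shows that a random ordering is revealing with probability at most $2(1-2^{-m})^{R/2}=\exp(-R^{1-o(1)})$.
- Take all $k$-subsets of $2k-1$ vertices. No ordering is revealing. Yet (H) holds for large $k$. To see this, colour the vertices randomly with $m=O(\log k)$ colours and give each class one label block. The expected total nullity on $S$ is at most $me^{-k/m}|S|\le|S|/3$.

**Theorem 4** (Hardness of ordering)**.** *Suppose that a polynomial-time algorithm, given loading matrices with $N_q=2$, finds a revealing ordering whenever $\lceil C\ln(1+\ln R)\rceil$ disjoint full groups exist. Then every problem in NP can be solved in time $n^{O((\log\log n)^2)}$, with randomization if the algorithm is randomized.*

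*Proof.* Deciding whether a 3-uniform hypergraph $H$ is 2-colourable is NP-complete [20]. Let $H$ have at most $n$ vertices and at most $n$ edges. We use the product construction of Abbott and Moser [21]. Put $H_1=H$. To form $H_{t+1}$, replace each vertex of $H$ by a copy of $H_t$. Its edges are obtained by choosing an edge of $H$ and taking the union of one edge from each of the three corresponding copies.

If $H$ is 2-colourable, the product colouring of $H_t$ has $2^t$ classes, each meeting every edge. If $H$ is not, then neither is any $H_t$. Indeed, by induction, a 2-colouring of $H_{t+1}$ has a monochromatic edge in each copy of $H_t$. Their colours define a colouring of $H$, and a monochromatic edge of $H$ then gives one of $H_{t+1}$.

Apply the tensor construction to $H_t$ with $2^t$ label blocks. Then $R\le n^{3^t}$. Choose the least $t$ with $2^t\ge C(t\ln3+\ln(1+\ln n))$, so that $3^t=O((\log\log n)^2)$. If $H$ is 2-colourable, the required full groups exist. Otherwise no ordering is revealing. Running the algorithm with its time bound and checking its output decides between the two cases. □

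### 4.3. Perspectives

1. It remains open whether a constant number of hidden groups, or condition (9) itself, allows polynomial-time recovery. The binary example of Section 4.1 shows that Lemma 2 fails there, so another method would be needed.
2. The constant $C$ exceeds $10^{23}$ and has not been optimized, so Theorem 3 is an asymptotic result. Bound (5) has moderate constants.
3. For probability mass functions, the groups are unknown sets of variables that jointly distinguish the latent classes [6]. Using Theorem 3 on sampled data would require a noise analysis, which we have not given.

## 5. CONCLUSION

A CPD with linear dependencies in all its modes can be recovered in polynomial time from an exact TT, provided that every set of its terms has Khatri-Rao rank at least two thirds of its size on a doubly logarithmic number of disjoint groups. Neither the groups nor a revealing ordering have to be known. The result applies even when such an ordering does not exist, and in a regime where finding one is intractable unless NP has quasi-polynomial algorithms.
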